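# Optimal Anchoring Schedules for an Alternated Inertial Relaxed Algorithm for Split Feasibilities with $\ell_1$-$\ell_2$ Hybrid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Kumam proposed an alternated inertial relaxed $\mathcal{CQ}$ algorithm in which a schedule of anchoring weights drives the iterates to the minimum-norm solution. We determine how much can be gained by tuning this schedule. We consider consistent linear systems with a strongly convex constraint, with fixed bounds on the data and the condition number but no Slater condition. The memory terms of the algorithm are assumed to lie in the range of the adjoint operator and to be no larger than the anchoring weights.

After $2N$ iterations, the best schedule chosen in advance for this horizon has worst-case error of exact order $\sqrt{\log N/N}$. The logarithm is already forced by $\ell_1$-$\ell_2$ hybrid problems in $\mathbb R^4$. For schedules that may depend on the problem, the exact order is $N^{-1/2}$. These two lower bounds hold for all weights in $[0,1]$ when inertia and memory are switched off, and for weights below a fixed constant when they are present. For a single infinite schedule in $[0,1)$ that tends to zero, the exact order is $N^{-1/3}$. The same three rates hold for Halpern's method with exact projections.

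**MSC:** 47J25, 65K15, 90C25, 90C60

**Keywords:** Relaxed $\mathcal{CQ}$ method; Alternated inertial method; Minimum-norm solution; Split feasibility problem; Lower bound

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces and let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Given closed convex sets $\mathcal C$ and $\mathcal Q$, the split feasibility problem of Censor and Elfving [5] asks for $s\in\mathcal C$ with $\mathcal As\in\mathcal Q$. We study the case $\mathcal C=\{s:l(s)\le0\}$ and $\mathcal Q=\{T\}$, that is,
$$l(s)\le 0,\qquad \mathcal As=T. \tag{1.1}$$
We write $\mathcal M=\{s:\mathcal As=T\}$, $\Omega=\mathcal C\cap\mathcal M$ and $z=P_\Omega0$.

Byrne's $\mathcal{CQ}$ algorithm [4] requires exact projections and an estimate of $\|\mathcal A\|$. Yang [13] replaced the two sets by half-spaces, and López et al. [10] introduced a self-adaptive step. Ahmad and Kumam [1] combined these devices with alternated inertia, a three-term conjugate gradient-like direction and a Halpern anchoring step $s\mapsto(1-\beta_n)s$ [7]. Their main theorem asserts strong convergence to $z$, without a rate. Their application is problem (1.1) with the $\ell_1$-$\ell_2$ hybrid constraint
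$$\gamma_1\|s\|_1+\gamma_2\|s\|^2\le\gamma_0 . \tag{1.2}$$

Rates for anchored methods are known in two forms. The first concerns the fixed-point residual, for which tight bounds and optimal schedules are available [3, 9]. These results do not control $\|s_n-z\|$.

The second form relies on regularity of the intersection. Under linear regularity, the results of Nedić and Necoara [12] give $\|s_n-z\|=O(n^{-1/2})$ for anchoring combined with subgradient projections. Under a Hölder error bound with exponent $\gamma$, Barros et al. [2] obtain the error $O(\beta_n^{\gamma/(4-2\gamma)})$ for Halpern iterations. This gives the exponent $1/6$ at a quadratic tangency. The constants in such bounds depend on the error bound of the particular problem.

This dependence matters for (1.2). Problem (1.1) selects the solution of $\mathcal As=T$ with the smallest hybrid penalty when $\gamma_0$ is the smallest level at which it is consistent, and Slater's condition fails at that level. This leads to the question: *How fast can the algorithm of [1] approach $z$, uniformly over all consistent levels, when its parameters are chosen as well as possible?*

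Under Assumptions 3.1 and 3.2 below, the answer depends on what the schedule $\{\beta_n\}$ is allowed to know.

| The schedule may depend on | Optimal worst-case order of the error of $s_{2N}$ | Upper bound | Lower bound |
|---|---|---|---|
| neither $N$ nor the problem | $N^{-1/3}$ | Theorem 3.6(i) | Theorem 4.6 |
| $N$ only | $\sqrt{\log N/N}$ | Theorem 3.6(ii) | Theorem 4.5 |
| $N$ and the problem | $N^{-1/2}$ | Theorem 3.6(iii) | Theorem 4.4 |

The first lower bound excludes the rate $o(N^{-1/3})$ for schedules in $[0,1)$ that tend to zero. The other two allow all weights in $[0,1]$ in the absence of inertia and memory, and weights below a fixed constant otherwise. In all three, the remaining parameters may be chosen with full knowledge of the problem.

The main result is the lower bound in the second row. The Lagrange multiplier of the constraint rescales the anchoring weights by an unknown factor. A schedule must therefore serve about $\log N$ scales, and one of them receives only $O(N/\log N)$ iterations. We construct a problem on which a kink of the $\ell_1$ norm turns this shortage into an error that the later iterations cannot repair.

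The geometric schedule in the matching upper bound is borrowed from stochastic gradient descent [6, 8]. In that setting, Ge et al. [6] also showed that knowing the horizon helps.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$. For a closed convex set $S$, $y\in S$ and $t\in[0,1]$, we use the relations
$$\langle x-P_Sx,\,x-y\rangle\ge\|x-P_Sx\|^2 \tag{2.1}$$
and
$$\|(1-t)x+tx'\|^2=(1-t)\|x\|^2+t\|x'\|^2-t(1-t)\|x-x'\|^2. \tag{2.2}$$

**Lemma 2.1.** *Let $l$ be continuous, let $l-\frac12\|\cdot\|^2$ be convex and let $\Omega\ne\emptyset$. If $l$ takes a negative value on $\mathcal M$, there is $\Lambda\in[0,\infty)$ such that*
$$\langle z,x-z\rangle\ge\Lambda\big(\tfrac12\|x-z\|^2-l(x)\big)\qquad\forall x\in\mathcal M. \tag{2.3}$$
*Otherwise $l(x)\ge\frac12\|x-z\|^2$ on $\mathcal M$, and we set $\Lambda=\infty$.*

*Proof.* In the first case, the Lagrange multiplier theorem [11, Section 8.3] gives $\Lambda\ge0$ such that $\Lambda l(z)=0$ and $z$ minimizes $\frac12\|\cdot\|^2+\Lambda l$ on $\mathcal M$. By strong convexity,
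$$\tfrac12\|x\|^2+\Lambda l(x)\ge\tfrac12\|z\|^2+\tfrac{1+\Lambda}2\|x-z\|^2,$$
which is (2.3). In the second case, $z$ minimizes $l$ on $\mathcal M$ and $l(z)=0$, so strong convexity applies again. ∎

**Lemma 2.2.** *Let $K\ge 0$, $V_j\ge0$, $\bar\sigma_j>0$ and $0\le\sigma_j\le\min\{2,\bar\sigma_j\}$. Suppose that*
$$V_{j+1}\le(1-\sigma_j/2)V_j+K\sigma_j^2\quad\text{and}\quad\bar\sigma_{j+1}\ge(1-\sigma_j/4)\bar\sigma_j .$$
*Then $V_j\le K'\bar\sigma_j$ for all $j$, where $K'=\max\{4K,V_0/\bar\sigma_0\}$.*

*Proof.* By induction, $V_{j+1}\le(1-\sigma_j/2)K'\bar\sigma_j+K\sigma_j\bar\sigma_j\le(1-\sigma_j/4)K'\bar\sigma_j$. ∎

## 3. Iterative method and its convergence analysis

We fix $L,R,\kappa\ge1$ and $\epsilon\in(0,1]$.

**Assumption 3.1.**

- (A1) $l=\frac12\|\cdot\|^2+\psi$, where $\psi$ is convex and $L$-Lipschitz.
- (A2) $\Omega\neq\emptyset$, $\|z\|\le R$ and $\|s_0\|\le R$.
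- (A3) $\|\mathcal A\|\|x\|\le\kappa\|\mathcal Ax\|$ for all $x\in(\ker\mathcal A)^\perp$.

As in the application in [1], the set $\mathcal Q$ is described by the function $\frac12\|\cdot-T\|^2$. For $\phi_n\in\partial l(s_n)$, put
$$\mathcal C_n=\{x:l(s_n)+\langle\phi_n,x-s_n\rangle\le0\},$$
$$\mathcal M_n=\{x:\tfrac12\|\mathcal As_n-T\|^2+\langle \mathcal As_n-T,\mathcal A(x-s_n)\rangle\le0\}.$$
Then $\mathcal C\subseteq\mathcal C_n$ and $\mathcal M\subseteq\mathcal M_n$.

**Algorithm 1.** Choose $s_0\in\mathcal H_1$. For $n=0,1,\dots$, perform the following steps.

**Step 1.** Set $u_n=s_n$ if $n$ is even, and $u_n=s_n+\lambda_n(s_n-s_{n-1})$ if $n$ is odd.

**Step 2.** Compute $e_n=s_n-P_{\mathcal M_n}s_n$ and $h_n=u_n-r_ne_n$.

**Step 3.** Compute $e_n'=h_n-P_{\mathcal M_n}h_n$, $p_n=h_n-r_n'e_n'$ and $q_n=(1-\beta_n)p_n+w_n$.

**Step 4.** Compute $m_n=P_{\mathcal C_n}q_n$ and $s_{n+1}=(1-\delta_n)u_n+\delta_nm_n$.

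**Assumption 3.2.**

- (C1) $r_n,\delta_n\in[\epsilon,1]$ and $r_n'\in[\epsilon,2-\epsilon]$.
- (C2) For odd $n$, we have $\lambda_n\in[0,1]$, $\lambda_n\delta_{n-1}(1+\delta_{n-1})\le1-\delta_{n-1}$ and $\delta_n\le\frac32\delta_{n-1}$.
- (C3) $\beta_n\in[0,1]$ and $\|w_n\|\le\beta_n$.
- (C4) $w_n\in(\ker\mathcal A)^\perp$.

A *run* with the schedule $\{\beta_n\}$ is any sequence generated by Algorithm 1. The subgradients and all other parameters may depend on the problem and on the iterates.

**Remark 3.3.** Algorithm 2 of [1], read from an even index on, has this form. We mark its quantities with a tilde where confusion could arise. It uses $\tilde g_n(x)=\frac12\operatorname{dist}(\mathcal Ax,\mathcal Q_n)^2$, where $\mathcal Q_n$ is a half-space with $\mathcal A^{-1}\mathcal Q_n=\mathcal M_n$. Hence, for $x\notin\mathcal M_n$,
$$\frac{\tilde g_n(x)}{\|\nabla\tilde g_n(x)\|^2}\nabla\tilde g_n(x)=\tfrac12(x-P_{\mathcal M_n}x).$$
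Its two self-adaptive steps are therefore relaxed projections with $r_n=\tilde\varepsilon\tilde\eta_n/2$ and $r_n'=\tilde\pi_n/2$. Let $\mathcal R_n=I-r_n'(I-P_{\mathcal M_n})$, which is nonexpansive. We recover Algorithm 1 by setting $1-\beta_n=(1-\tilde\alpha_n)(1-\tilde\beta_n)$ and
$$w_n=(1-\tilde\beta_n)\Big[\mathcal R_n\big((1-\tilde\alpha_n)h_n\big)-(1-\tilde\alpha_n)\mathcal R_nh_n+\vartheta\big(\varsigma_n^{(1)}\tilde d_n-\varsigma_n^{(2)}\tilde x_n\big)\Big].$$

The parameter conditions of [1] give (C1) and (C2) from some index on, for a suitable $\epsilon$. Along a bounded run, the directions $\tilde d_n$ are bounded because $\varsigma_n^{(1)}\to0$. Thus
$$\|w_n\|=O(\tilde\alpha_n+\varsigma_n^{(1)}+\varsigma_n^{(2)})=o(\beta_n).$$
Condition (C4) holds whenever the third-term vectors $\tilde x_n$ lie in the range of $\mathcal A^*$, as gradients and their differences do.

Below, $K$ and $c$ denote positive constants that depend only on $\epsilon,L,R,\kappa$ and may change from line to line. We write $X\lesssim Y$ for $X\le KY$.

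Write $f_n=q_n-m_n=\nu_n\phi_n$, where $\nu_n\ge0$ and $\nu_n=0$ if $f_n=0$. Put $t_{2j}=\delta_{2j}(1+\lambda_{2j+1})$ and $t_{2j+1}=\delta_{2j+1}$. Then $t_n\in[\epsilon,1]$ and
$$u_{n+1}=(1-t_n)u_n+t_nm_n. \tag{3.1}$$
We call the indices $2j$ and $2j+1$ the $j$-th *block*, and set
$$v_j=s_{2j},\qquad \bar v_j=P_{\mathcal M}v_j,\qquad d_j=\|v_j-\bar v_j\|,\qquad l_j=l(\bar v_j)_+,$$
$$b_j=\sum_{n=2j}^{2j+1}t_n\beta_n,\qquad E_j=\sum_{n=2j}^{2j+1}\big(\|e_n\|+\|e_n'\|+\|f_n\|\big).$$

**Lemma 3.4.** *Let Assumption 3.1 and (C1)–(C3) hold. Then all points computed by Algorithm 1 have norm at most $K$. The points $s_n,u_n,p_n,q_n,m_n$ of block $j$, and also $v_{j+1}$, lie within $K(E_j+b_j)$ of $v_j$. Moreover,*
$$d_j\lesssim E_j,\qquad l_j\lesssim E_j+b_j, \tag{3.2}$$
*and for $y=\bar v_j$,*
$$\|v_{j+1}-y\|^2\le\|v_j-y\|^2-2b_j\langle v_j,v_j-y\rangle-cE_j^2+Kb_j^2+2(\nu_{2j}+\nu_{2j+1})\,l(y)_+ . \tag{3.3}$$
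*If (C4) holds, then (3.3) also holds for $y=z$.*

*Proof.* For $y\in\mathcal M$, inequality (2.1) and Young's inequality give
$$\begin{aligned}\|p_n-y\|^2&\le\|u_n-y\|^2-r_n(2-r_n)\|e_n\|^2-r_n'(2-r_n')\|e_n'\|^2+2r_n\|e_n\|\|u_n-s_n\|\\&\le\|u_n-y\|^2-\tfrac\epsilon4\big(\|e_n\|^2+\|e_n'\|^2\big)+\tfrac43\|u_n-s_n\|^2.\end{aligned}\tag{3.4}$$
The last term vanishes for even $n$.

Abbreviate the indices $2j,2j+1$ to $0,1$. We have $u_1-s_1=\lambda_1\delta_0(m_0-u_0)$. Condition (C2) gives $1-t_0\ge\lambda_1\delta_0^2$, $t_0\ge2\lambda_1\delta_0$ and $t_1\le\frac32\delta_0$. Therefore
$$Y:=t_0(1-t_0)\|m_0-u_0\|^2\ge\tfrac43t_1\|u_1-s_1\|^2. \tag{3.5}$$

*Boundedness.* By (C3),
$$\|m_n-z\|\le\|q_n-z\|\le(1-\beta_n)\|p_n-z\|+\beta_n(R+1). \tag{3.6}$$
Let $G=(2R+1)^2$ and suppose that $\|v_j-z\|^2\le G$. From (2.2), (3.1) and (3.4)–(3.6), we obtain successively
$$\|u_1-z\|^2\le G-Y,\qquad\|m_1-z\|^2\le G-Y+Y/t_1,\qquad\|v_{j+1}-z\|^2\le G.$$
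By induction, all the points are bounded. Their distance from $v_j$ is then at most $K(E_j+b_j)$ by Steps 1–4.

*Proof of (3.2).* If $d_j>0$, then (A3) gives
$$\|e_0\|=\frac{\|\mathcal Av_j-T\|^2}{2\|\mathcal A^*(\mathcal Av_j-T)\|}\ge\frac{d_j}{2\kappa}.$$
Since $m_0\in\mathcal C_0$, we have $l(v_j)\le\langle\phi_0,v_j-m_0\rangle\lesssim E_j+b_j$. Finally, $l(\bar v_j)\le l(v_j)+Kd_j$.

*Proof of (3.3).* In both cases, $\langle w_n,p_n-y\rangle=\langle w_n,p_n-\bar v_j\rangle\lesssim b_j(E_j+b_j)$. Expanding the square, we find
$$\|q_n-y\|^2\le\|p_n-y\|^2-2\beta_n\langle v_j,v_j-y\rangle+Kb_j(E_j+b_j).$$
If $f_n\ne0$, then $m_n$ lies on the boundary of $\mathcal C_n$, so $\langle\phi_n,y-m_n\rangle\le l(y)$. Thus
$$\|m_n-y\|^2\le\|q_n-y\|^2-\|f_n\|^2+2\nu_nl(y)_+ .$$
Insert these estimates and (3.4) into (3.1), using (2.2), and add over the block. By (3.5), the term $-Y$ from the even step absorbs the last term of (3.4) in the odd step. Young's inequality absorbs $Kb_jE_j$. ∎

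The next lemma identifies the effective step size. With $\Lambda$ as in Lemma 2.1, put $F(0)=0$ and
$$F(b)=\min\{(1+\Lambda)b,\ b^{2/3}\}\qquad(b>0).$$

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2 hold. Then $V_j=\|v_j-z\|^2$ and $\sigma_j=F(b_j)$ satisfy*
$$V_{j+1}\le(1-\sigma_j/2)V_j+K\sigma_j^2. \tag{3.7}$$

*Proof.* Write $V,b,\sigma$ for $V_j,b_j,\sigma_j$. Put $W=\|\bar v_j-z\|^2$ and $Z=d_j+l_j$, so that $V-W=d_j^2\lesssim Z$. From (3.2), (3.3) with $y=z$ and Young's inequality,
$$V_{j+1}\le V-X+Kb^2,\qquad X=2bV+2b\langle z,\bar v_j-z\rangle+cZ^2 .$$
Since $b\lesssim\sigma$, it suffices to prove $X\ge\sigma V/2-K\sigma^2$. We may assume that $b>0$.

*Case 1: $\sigma=(1+\Lambda)b$.* By (2.3),
$$X\ge2bV+\Lambda b(W-2l_j)+cZ^2\ge\sigma V-K\sigma Z+cZ^2.$$

*Case 2: $\sigma=b^{2/3}$ and $l(\bar v_j)<W/4$.* Lemma 2.1 shows that $\Lambda<\infty$ and
$$X\ge\tfrac12(1+\Lambda)bW+cZ^2\ge\tfrac12\sigma V-K\sigma Z+cZ^2.$$

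*Case 3: $\sigma=b^{2/3}$ and $l(\bar v_j)\ge W/4$.* Here $V\lesssim Z$, so
$$X\ge cV^2-2R\sigma^{3/2}V^{1/2}.$$

In each case, Young's inequality gives the required bound. ∎

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold. Fix $\bar\beta\in(0,\frac12]$ and take $\beta_{2j}=\beta_{2j+1}=\hat\beta_j$. The following estimates hold for $N\ge2$, with $K$ also depending on $\bar\beta$.*

*(i) If $\hat\beta_j=(1/\bar\beta+\epsilon j/2)^{-1}$, then*
$$\|s_{2N}-z\|\le K\min\big\{N^{-1/3},\sqrt{(1+\Lambda)/N}\big\}.$$

*(ii) If $\hat\beta_j=\bar\beta N^{-3j/(2N)}$, then $\|s_{2N}-z\|\le K\sqrt{\log N/N}$.*

*(iii) If $F(2\hat\beta_j)=2(1/\bar\beta+\epsilon j/2)^{-1}$, then $\|s_{2N}-z\|\le KN^{-1/2}$.*

*Proof.* The function $F$ is increasing. It satisfies $F(tb)\ge tF(b)$ for $t\in[0,1]$, and $F(b)\ge b$ for $b\le1$. Hence all three schedules are bounded by $\bar\beta$, and
$$\epsilon F(2\hat\beta_j)\le\sigma_j\le F(2\hat\beta_j).$$
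We apply Lemma 2.2 to (3.7).

In (i) and (iii), take $\bar\sigma_j=F(2\hat\beta_j)$ and put $a_j=(1/\bar\beta+\epsilon j/2)^{-1}$. Then $\sigma_j\ge2\epsilon a_j$ and
$$\bar\sigma_{j+1}/\bar\sigma_j\ge a_{j+1}/a_j\ge1-\epsilon a_j/2\ge1-\sigma_j/4 .$$

In (ii), put $a=3\log N/(2N)$ and $\bar\sigma_j=\max\{F(2\hat\beta_j),4a/\epsilon\}$. If $F(2\hat\beta_j)\ge4a/\epsilon$, then $\sigma_j\ge4a$ and $\bar\sigma_{j+1}\ge e^{-a}\bar\sigma_j\ge(1-\sigma_j/4)\bar\sigma_j$. Otherwise $\bar\sigma_{j+1}=\bar\sigma_j$. Also, $\bar\sigma_N\le\max\{1/N,4a/\epsilon\}$.

In every case $\bar\sigma_0\ge2\bar\beta$, and Lemma 2.2 gives $V_N\le K\bar\sigma_N$. ∎

## 4. Lower bounds

In this section $(L,R,\kappa)=(1,2,1)$, so $K$ and $c$ depend only on $\epsilon$. We fix a sufficiently small $\omega>0$, depending only on $\epsilon$, and put $D=\omega^3$. The constants $K$ and $c$ never depend on $\omega$.

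For $\rho,\theta\in[0,D]$, we define a hybrid problem $\mathcal E(\rho,\theta)$ in $\mathcal H_1=\mathcal H_2=\mathbb R^4$. Let $\mathbf a=(1,1,1,0)$ and $\mathbf e=(0,0,0,1)$, and consider the plane points
$$o=(D,0),\qquad o'=(D+\rho,\theta),\qquad\zeta=(D-\rho,0).$$
Define $J_1:\mathbb R^2\to\mathbb R^4$ by
$$J_1\xi=-\frac{\langle o+o',\xi\rangle}{6\omega}\mathbf a+\frac{\langle o'-o,\xi\rangle}{2\omega}\mathbf e ,$$
so that $\|J_1\|\lesssim\omega^2$. Let $J_0$ be a linear isometry of $\mathbb R^2$ onto $\{\mathbf a,\mathbf e\}^\perp$. Then $J=J_1+J_0(I-J_1^*J_1)^{1/2}$ is an isometry, and
$$-\omega J^*(\mathbf a+\mathbf e)=o,\qquad-\omega J^*(\mathbf a-\mathbf e)=o'. \tag{4.1}$$

Since $\|J-J_0\|\lesssim\omega^2$, there is $z\in\mathbf a+J_0\mathbb R^2$ with $J^*z=\zeta$ and $\|z-\mathbf a\|\lesssim\omega^2$. Its fourth coordinate is zero. Set
$$\mathcal A=I-JJ^*,\qquad T=\mathcal Az,\qquad l(x)=\tfrac12\|x\|^2+\omega\|x\|_1-\gamma_0,$$
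where $\gamma_0$ is chosen so that $l(z)=0$. Then $\mathcal M=z+J\mathbb R^2$.

Let $U$ be the set of points whose first three coordinates are positive. For $x\in\mathcal M\cap U$, write $J^*x=(D-y,\eta)$. From (4.1),
$$2\omega\langle x,\mathbf e\rangle=\theta\eta-\rho(y-\rho),\qquad l(x)=\tfrac12(y^2+\eta^2-\rho^2)+\big(\rho(y-\rho)-\theta\eta\big)_+ . \tag{4.2}$$
Since $\|x\|_1\ge\langle\mathbf a+\mathbf e,x\rangle$, the inequality $l(x)\ge\frac12(\|J^*x-o\|^2-\rho^2)$ holds on all of $\mathcal M$. Moreover, $\|x\|^2-\|J^*x\|^2$ is constant on $\mathcal M$, and $\zeta$ is the point of least norm in the disc of radius $\rho$ about $o$. Hence $z=P_\Omega0$.

We call a run on $\mathcal E(\rho,\theta)$ *regular* if it satisfies Assumption 3.2, starts at $s_0=P_{\mathcal M}0=z-J\zeta$, and has one of the following properties:

- (S) $\beta_n\le\omega^3$ for all $n$.
- (P) $\lambda_n=0$ and $w_n=0$ for all $n$, while the weights $\beta_n\in[0,1]$ are arbitrary.

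Assumption 3.1 holds for these runs. We write $\xi_j=J^*v_j=(D-y_j,\eta_j)$.

**Lemma 4.1.** *In a regular run, $\nu_n\le\|f_n\|$ for all $n$, and*
$$\xi_0=0,\qquad\xi_{j+1}=(1-\alpha_j-g_j-g_j')\xi_j+g_jo+g_j'o'. \tag{4.3}$$
*Here $\alpha_j,g_j,g_j'$ are nonnegative, their sum is at most $1$, and*
$$b_j/2\le\alpha_j\le b_j,\qquad g_j+g_j'\lesssim\min\{\omega,E_j\}. \tag{4.4}$$
*If $g_j>0$, then $\langle s_n,\mathbf e\rangle\ge0$ for some $n$ in block $j$.*

*In particular, $\xi_j$ lies in the triangle with vertices $0,o,o'$, so $y_j\ge-\rho$ and $0\le\eta_j\le\theta$.*

*Proof.* If $s_n\in U$, then $\phi_n=s_n+\omega(\mathbf a+(1-2\pi_n)\mathbf e)$ for some $\pi_n\in[0,1]$, and $\pi_n=1$ when $\langle s_n,\mathbf e\rangle<0$. Otherwise put $\pi_n=0$. Let $o_n=(1-\pi_n)o+\pi_no'$. The map $J^*$ annihilates $e_n$, $e_n'$ and $w_n$. Thus, whenever $s_n\in U$ or $\nu_n=0$, relations (3.1) and (4.1) give
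$$J^*u_{n+1}=(1-t_n\beta_n)J^*u_n+t_n\nu_n(o_n-J^*s_n). \tag{4.5}$$
We claim that
$$\nu_n>0\ \Longrightarrow\ s_n\in U,\quad\nu_n\le\|f_n\|\lesssim\omega,\quad\beta_n\lesssim\omega. \tag{4.6}$$

*Case (S).* By (3.7), $V_{j+1}\le\max\{V_j,2K\sigma_j\}$, so $V_j\lesssim\omega^2$. Then (3.3) with $y=z$ gives $E_j\lesssim\omega$. Hence $\|s_n-\mathbf a\|\lesssim\omega$ and $\|\phi_n\|\ge1$, which proves (4.6).

*Case (P).* We prove (4.6) by induction, together with the assertions
$$J^*s_n\in\operatorname{conv}\{0,o,o'\},\qquad\|s_n\|\le\sqrt3+\omega,\qquad\|s_n-z\|\le\|z\|.$$
These three assertions hold for $n=0$. Assume that they hold for $n$.

Since $e_n=\frac12(s_n-P_{\mathcal M}s_n)$ and $e_n'=(1-r_n)e_n$, the point $p_n$ lies between $s_n$ and $P_{\mathcal M}s_n$. The latter is within $K\omega^2$ of $\mathbf a$. Thus
$$\|q_n\|\le(1-\beta_n)(\sqrt3+\omega),\qquad\|q_n-z\|\le\|z\|.$$
As $0,z\in\mathcal C_n$, the two norm bounds pass to $s_{n+1}$.

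Suppose that $\nu_n>0$. The set $\mathcal C$ contains the ball of radius $\sqrt3-K\omega$ about $0$, and $q_n\notin\mathcal C$. Hence $\beta_n\lesssim\omega$ and $\|f_n\|\lesssim\omega$. Strong convexity and $q_n\notin\mathcal C_n$ give
$$\tfrac12\|q_n-s_n\|^2\le l(q_n)\lesssim\omega.$$
Therefore $\|s_n\|\ge\frac32$ and $\|\phi_n\|\ge1$. From $\|s_n-z\|\le\|z\|$ we get $\langle s_n,z\rangle\ge\frac98$, and so $\langle s_n,\mathbf a\rangle\ge1$. Since $\|J_0^*s_n\|\lesssim\omega^2$, each of the first three coordinates of $s_n$ is at least $\frac13-K\omega^2$. This proves (4.6). Now (4.5) expresses $J^*s_{n+1}$ as a convex combination of $J^*s_n$, $0$ and $o_n$, which completes the induction.

It remains to combine two steps. Abbreviate $2j,2j+1$ to $0,1$, and note that $s_1-v_j=(u_1-v_j)/(1+\lambda_1)$. Put $\chi=1-t_1\beta_1-t_1\nu_1/(1+\lambda_1)$, which lies in $[0,1]$ by (4.6). Two applications of (4.5) give (4.3) with
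$$\alpha_j=\chi t_0\beta_0+t_1\beta_1,$$
$$g_j=\chi t_0\nu_0(1-\pi_0)+t_1\nu_1(1-\pi_1),\qquad g_j'=\chi t_0\nu_0\pi_0+t_1\nu_1\pi_1 .$$
Under (S), their sum is at most $K\omega$. Under (P), one minus their sum equals $\prod_{n=0}^1(1-t_n\beta_n-t_n\nu_n)\ge0$.

If $\nu_0=\nu_1=0$, then $\alpha_j\ge\max\{t_0\beta_0,t_1\beta_1\}\ge b_j/2$. Otherwise (4.6) gives $\alpha_j\ge(1-K\omega)b_j$. The remaining assertions follow from the formulas for $g_j$ and $g_j'$. ∎

We next show that the steps in a block are controlled by the current violation $l_j$, up to a fading memory of the anchoring weights.

**Lemma 4.2.** *There is $\tau\in[\frac12,1)$, depending only on $\epsilon$, with the following property. Consider a run on $\mathcal E(\rho,\theta)$ satisfying (C1)–(C3), with $\|s_0\|\le2$, $\nu_n\le\|f_n\|$ and $\|\xi_j\|\le3D$ throughout. Then*
$$E_j\lesssim l_j+B_j,\qquad\text{where }B_j=\tau^jd_0+\sum_{i=0}^j\tau^{j-i}b_i. \tag{4.7}$$
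*In particular, (4.7) holds for every regular run.*

*Proof.* Use (3.3) with $y=\bar v_j$. Since $d_j\lesssim E_j$ and $\nu_{2j}+\nu_{2j+1}\le E_j$, Young's inequality gives
$$d_{j+1}^2\le d_j^2-cE_j^2+K(l_j+b_j)^2.$$
Consequently, for some $\tau_0\in[0,1)$ and $K_0>0$,
$$E_j\lesssim d_j+l_j+b_j,\qquad d_{j+1}\le\tau_0d_j+K_0(l_j+b_j).$$
The points $\bar v_j$ lie in $U$, so (4.2) gives
$$|l_{j+1}-l_j|\lesssim D\|\xi_{j+1}-\xi_j\|\lesssim D(d_j+l_j+b_j).$$
Put $\tau=(1+\tau_0)/2$ and $K_1=2K_0/(1-\tau)$. As $D$ is small, the last two displays imply
$$d_{j+1}-K_1l_{j+1}\le\tau(d_j-K_1l_j)+2K_0b_j .$$
Iterating gives $d_j\lesssim l_j+B_j$, and (4.7) follows. ∎

The following lemma isolates the final part of a run that ends near $z$.

**Lemma 4.3.** *Suppose that a regular run satisfies $y_N+\rho\le\omega D$. Then there is $j_0<N$ such that $I=\{j:j_0<j<N\}$ has the following properties.*

*(i) $y_j+\rho\le2(y_N+\rho)$ and $\eta_j\le2\eta_N$ for $j\in I$.*

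*(ii) $D\sum_I\alpha_j\le2(y_N+\rho)$ and $\theta\sum_Ig_j'\le2\eta_N$.*

*(iii) $\sum_I(g_j+g_j')\ge\frac25$.*

*(iv) $\sum_I\min\{\omega,B_j\}\lesssim\sqrt\omega$.*

*Proof.* Let $\Phi_j=\prod_{i=j}^{N-1}(1-\alpha_i-g_i-g_i')$, with $\Phi_N=1$. By (4.3),
$$y_N+\rho\ge\Phi_j(y_j+\rho)+D\sum_{i=j}^{N-1}\alpha_i\Phi_{i+1},\qquad\eta_N=\Phi_j\eta_j+\theta\sum_{i=j}^{N-1}g_i'\Phi_{i+1}.$$
All terms are nonnegative. Since $y_0=D$, we have $\Phi_0\le\omega$. Let $j_0$ be the largest index with $\Phi_{j_0}<\frac12$. Then (i) and (ii) follow, and so does $\sum_{j_0\le j<N}\alpha_j\le2\omega$.

Next,
$$\tfrac12<1-\Phi_{j_0}\le\sum_{j_0\le j<N}(\alpha_j+g_j+g_j').$$
Since $g_{j_0}+g_{j_0}'\lesssim\omega$, this gives (iii).

Finally, for $j\in I$,
$$B_j\le K\tau^{j-j_0}+\sum_{j_0<i\le j}\tau^{j-i}b_i.$$
The last term has sum at most $K\omega$ over $I$, and $\min\{\omega,K\tau^k\}\le\sqrt{K\omega\tau^k}$. This proves (iv). ∎

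**Theorem 4.4.** *There is $c_*>0$, depending only on $\epsilon$, such that every regular run on $\mathcal E(0,0)$ satisfies $\|s_{2N}-z\|\ge c_*N^{-1/2}$ for all $N\ge1$.*

*Proof.* Here $\eta_j=0$, $l_j=y_j^2/2$ and $\|s_{2N}-z\|\ge y_N$. We may assume that $y_N\le\omega D$. By (4.4), (4.7) and Lemma 4.3,
$$\tfrac25\le\sum_I(g_j+g_j')\le K\sum_I\big(y_j^2+\min\{\omega,B_j\}\big)\le K(Ny_N^2+\sqrt\omega).$$
Since $\omega$ is small, $Ny_N^2\ge c$. ∎

We can now prove the main result.

**Theorem 4.5.** *There are $c_*>0$ and $N_0$, depending only on $\epsilon$, with the following property. For each $N\ge N_0$, there is a nonempty finite list of hybrid problems $\mathcal E(\rho,\theta)$ such that, for every schedule $\beta_0,\dots,\beta_{2N-1}\in[0,1]$, at least half of the problems in the list satisfy*
$$\|s_{2N}-z\|\ge c_*\sqrt{\frac{\log N}{N}}$$
*for every regular run with this schedule.*

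*Proof.* **Choice of the problem.** Put
$$\Gamma=\frac{240}\epsilon,\qquad m=\Big\lfloor\frac{\log N}{6\log\Gamma}\Big\rfloor,\qquad\theta=\sqrt{\frac m{2N}},\qquad\rho_k=\Gamma^kN^{-1/3}\quad(1\le k\le m).$$
The list consists of the problems $\mathcal E(\rho_k,\theta)$. As $N\to\infty$, we have $\rho_k\to0$ and $\theta/\rho_k\to0$, uniformly in $k$.

For a given schedule, define the tails $S_j=\sum_{n=2j}^{2N-1}\beta_n$ and the sets
$$\mathcal W_k=\Big\{0\le j<N:\ \frac{\rho_k}{20D}<S_j\le\frac{12\rho_k}{\epsilon D}\Big\}.$$
These sets are disjoint by the choice of $\Gamma$. Hence at least half of the indices $k$ satisfy
$$|\mathcal W_k|\le2N/m=\theta^{-2}. \tag{4.8}$$

Fix such a $k$ and write $\rho=\rho_k$. Suppose that a regular run satisfies $\|s_{2N}-z\|\le c_1\theta$, where $c_1\in(0,1]$ is a small constant to be chosen. Then
$$\eta_N\le c_1\theta,\qquad|y_N-\rho|\le\theta\le\rho/20. \tag{4.9}$$
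For large $N$, Lemma 4.3 applies. Using $\sum_{j\le i<N}\alpha_i\ge\epsilon S_j/2$, we obtain, for $j\in I$,
$$y_j+\rho\le6\rho,\qquad\eta_j\le2c_1\theta,\qquad S_j\le\frac{12\rho}{\epsilon D},\qquad\text{and also}\qquad\sum_Ig_j'\le2c_1. \tag{4.10}$$

**Steps towards $o$ are short.** Let $j\in I$ and $g_j>0$. By Lemma 4.1, some $s_n$ in the block has a nonnegative fourth coordinate. By Lemmas 3.4 and 4.2, this point is within $K(l_j+B_j)$ of $\bar v_j$. The first formula in (4.2) therefore gives
$$\rho(y_j-\rho)_+\le\theta\eta_j+K\omega(l_j+B_j).$$
The second formula, together with $0\le y_j+\rho\le6\rho$ and $0\le\eta_j\le\theta$, gives
$$l_j\le4\rho(y_j-\rho)_++\tfrac12\theta\eta_j.$$
Since $\omega$ is small, the term $K\omega l_j$ can be absorbed. Using (4.4), (4.7) and (4.10), we conclude that
$$\rho(y_j-\rho)_+\lesssim c_1\theta^2+B_j,\qquad g_j\lesssim\min\{\omega,\ c_1\theta^2+B_j\}. \tag{4.11}$$

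**Most of the movement towards $o$ must come late.** Let $j_1$ be the first index greater than $j_0$ such that
$$S_{j_1}\le\frac\rho{20D}\qquad\text{and}\qquad y_{j_1}\le\frac{21}{20}\rho .$$
It exists and is at most $N$, by (4.9).

Let $j_0<j<j_1$ and $g_j>0$. If $j\notin\mathcal W_k$, then (4.10) and the definition of $j_1$ give $y_j>21\rho/20$. By (4.11), $\rho^2\lesssim\theta^2+B_j$. For large $N$ this forces $B_j\ge\theta^2$, and hence $g_j\lesssim\min\{\omega,B_j\}$.

For $j\in\mathcal W_k$, we use (4.11) directly. By (4.8) and Lemma 4.3(iv),
$$\sum_{j_0<j<j_1}g_j\lesssim c_1\theta^2|\mathcal W_k|+\sum_I\min\{\omega,B_j\}\lesssim c_1+\sqrt\omega .$$
With $c_1$ and $\omega$ small, Lemma 4.3(iii) and (4.10) now imply
$$\sum_{j_1\le j<N}g_j\ge\tfrac13 .$$

**The contradiction.** By (4.3), $(y_{j+1})_+\le(1-g_j)(y_j)_++D\alpha_j$. Therefore
$$y_N\le e^{-1/3}\cdot\tfrac{21}{20}\rho+DS_{j_1}\le\Big(\tfrac{21}{20}e^{-1/3}+\tfrac1{20}\Big)\rho<0.81\rho .$$
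This contradicts (4.9). Hence $\|s_{2N}-z\|>c_1\theta$, and $\theta$ has order $\sqrt{\log N/N}$. ∎

The list does not depend on the schedule. By averaging, the same lower bound holds with probability at least $\frac12$, on some problem in the list, for a random schedule drawn independently of the problem.

Finally, we consider schedules that do not know the horizon. Part (i) of the next theorem does not require (C4).

**Theorem 4.6.** *Let $\beta_n\in[0,1)$ and $\beta_n\to0$.*

*(i) Suppose that $\sum\beta_n=\infty$. If a run on $\mathcal E(0,0)$ satisfies (C1)–(C3), $\|w_n\|=o(\beta_n)$ and $s_{2j}\to z$, then*
$$\liminf_{N\to\infty}\frac{\sum_{j<N}\|s_{2j}-z\|^3}{\sum_{n<2N}\beta_n}>0 .$$

*(ii) There are two hybrid problems in $\mathbb R^4$, with starting points, that satisfy Assumption 3.1, are independent of the schedule, and have the following property. On at least one of them, every run satisfying Assumption 3.2 has*
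$$\limsup_{N\to\infty}N^{1/3}\|s_{2N}-z\|>0.$$

*Proof.* (i) Put $\Delta_j=\|v_j-z\|$. By (3.4) and (3.6), both $s_n$ and $q_n$ converge to $z$, and so $f_n\to0$. After discarding finitely many blocks, we have $s_n\in U$, and Lemma 4.2 applies.

The derivation of (4.3) remains valid, with $\chi\to1$ and an additional term $o(b_j)$ coming from $J^*w_n$. Since $|y_j|\le\Delta_j$ and $l_j\le\Delta_j^2/2$, for large $j$ we get
$$y_{j+1}-y_j=\alpha_j(D-y_j)-(g_j+g_j')y_j+o(b_j)\ge\tfrac14Db_j-K(\Delta_j^3+\Delta_jB_j).$$
Now sum over $j<N$. The left side remains bounded. Also, $\sum_{j<N}B_j\lesssim1+\sum_{j<N}b_j$ and $\Delta_j\to0$, so $\sum_{j<N}\Delta_jB_j=o(\sum_{j<N}b_j)$. This proves (i).

(ii) The first problem is $\mathcal E(0,0)$, started at $P_{\mathcal M}0$. The second has the same $\mathcal A$, but $T=0$, and starts at a unit vector of $\ker\mathcal A$. We choose its level $\gamma_0$ so large that all $q_n$ lie in $\mathcal C$, which is possible by Lemma 3.4.

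For the second problem, $z=0$ and $J^*u_{n+1}=(1-t_n\beta_n)J^*u_n$. Thus
$$\|s_{2N}-z\|\ge\prod_{n<2N}(1-\beta_n).$$
Suppose that some run on it has error $o(N^{-1/3})$. Since $\beta_n<1$ and $\beta_n\to0$, it follows that $\sum_{n<2N}\beta_n\ge\frac16\log N-O(1)$. If a run on $\mathcal E(0,0)$ also had error $o(N^{-1/3})$, we would have $\sum_{j<N}\Delta_j^3=o(\log N)$, contrary to (i). ∎

## 5. Applications

We first return to the hybrid model of [1]. In $\mathbb R^d$ with $\gamma_2>0$, dividing (1.2) by $2\gamma_2$ changes neither $\mathcal C$ nor $\mathcal C_n$. It gives (A1) for any $L\ge\gamma_1\sqrt d/(2\gamma_2)$. Condition (A3) holds with $\kappa$ equal to the ratio of the largest to the smallest nonzero singular value of $\mathcal A$. Thus the three rates of Theorem 3.6 hold uniformly over all consistent levels $\gamma_0$ with $\|z\|\le R$, whether or not Slater's condition holds.

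Under the original assumptions of [1], the following limitation holds with no restriction on the direction of the third term.

**Corollary 5.1.** *Fix parameter sequences satisfying (B1)–(B3) of [1, Assumption 3.2]. There is a consistent hybrid problem in $\mathbb R^4$ on which Algorithm 2 of [1], from any starting points and with any bounded third-term sequence, satisfies*
$$\sum_n\|s_n-z\|^3=\infty .$$
*In particular, its error is not $O(n^{-a})$ for any $a>1/3$.*

*Proof.* Choose $\epsilon$ as in Remark 3.3 and take $\mathcal E(0,0)$. If the series converged, then $s_n\to z$. By Remark 3.3, a tail of the run would satisfy the hypotheses of Theorem 4.6(i). That theorem forces the series to diverge. ∎

The three rates are not caused by the half-space approximations. Consider the exact projection method
$$s_{n+1}=P_{\mathcal C}\big((1-\beta_n)P_{\mathcal M}s_n\big). \tag{5.1}$$
The points $q_n=(1-\beta_n)P_{\mathcal M}s_n$ form Halpern's iteration for $P_{\mathcal M}P_{\mathcal C}$ with anchor $0$.

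**Corollary 5.2.** *Theorems 3.6 and 4.4–4.6 hold for (5.1), with $\epsilon=1$. In Theorems 4.4 and 4.5, the weights $\beta_n\in[0,1]$ are arbitrary.*

*Proof.* Method (5.1) is Algorithm 1 with $\mathcal M_n=\mathcal M$, $\mathcal C_n=\mathcal C$, $r_n=r_n'=\delta_n=1$, $\lambda_n=0$ and $w_n=0$. We list the changes in the proofs.

In Lemma 3.4, estimate (3.2) follows from $\|e_{2j}\|=d_j$ and $l(m_{2j})\le0$. For $y=z$, the estimate $\|m_n-z\|^2\le\|q_n-z\|^2-\|f_n\|^2$ follows from (2.1). This is all that Theorem 3.6 needs.

On $\mathcal E(\rho,\theta)$ we have $l(0)<0$. Hence, if $f_n\neq0$, then $l(m_n)=0$ and $f_n=\nu_n\phi_n$ with $\phi_n\in\partial l(m_n)$. The inequality $\langle\phi_n,y-m_n\rangle\le l(y)$ still holds, and so does (3.3).

In case (P) of Lemma 4.1, $f_n\ne0$ again implies $\beta_n\lesssim\omega$ and $\|f_n\|\lesssim\omega$. Thus $\|m_n-\mathbf a\|\lesssim\omega$, so $m_n\in U$ and $\nu_n\le\|f_n\|$. Relation (4.5) becomes
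$$J^*s_{n+1}=\frac{(1-\beta_n)J^*s_n+\nu_no_n}{1+\nu_n},$$
which is (4.5) with $\beta_n$ and $\nu_n$ divided by $1+\nu_n$. Lemma 4.1 follows, with its sign assertion made for $m_n$ in place of $s_n$. Since $m_n$ is also within $K(E_j+b_j)$ of $\bar v_j$, the remaining proofs are unchanged. ∎

## 6. Conclusion

For consistent problems satisfying Assumption 3.1, we have determined the optimal orders of the distance to the minimum-norm solution under three kinds of anchoring schedules. Knowing the horizon improves the order from $N^{-1/3}$ to $\sqrt{\log N/N}$. Knowing the Lagrange multiplier removes the logarithm. Within Assumption 3.2, and for weights below a fixed constant, alternated inertia and the conjugate gradient-like terms improve none of these orders.

The lower bounds concern this family of methods and are not bounds for all algorithms. Theorems 4.4 and 4.5 also do not cover runs that combine large anchoring weights with inertia or memory.

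## References

[1] A. Ahmad, P. Kumam, Strong convergence accelerated alternated inertial relaxed algorithm for split feasibilities with applications in breast cancer detection, Bangmod International Journal of Mathematical & Computational Science 11 (2025) 109–134.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[3] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441–453.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numerical Algorithms 8 (1994) 221–239.

[6] R. Ge, S.M. Kakade, R. Kidambi, P. Netrapalli, The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares, Advances in Neural Information Processing Systems 32 (2019).

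[7] B. Halpern, Fixed points of nonexpanding maps, Bulletin of the American Mathematical Society 73 (1967) 957–961.

[8] X. Li, Z. Zhuang, F. Orabona, A second look at exponential and cosine step sizes: simplicity, adaptivity, and performance, Proceedings of the 38th International Conference on Machine Learning (2021).

[9] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters 15 (2021) 405–418.

[10] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[11] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, New York, 1969.

[12] A. Nedić, I. Necoara, Random minibatch projection algorithms for convex problems with functional constraints, arXiv:1903.02117 (2019).

[13] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Problems 20 (2004) 1261–1266.
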